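\documentclass{article}
\usepackage{times,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{{\bf #1}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\p}{\vec{p}}
\newcommand{\linf}{\lambda_{inf}(S_{\x\x})}
\newcommand{\lsup}{\lambda_{sup}(S_{\y\y})}

\title{Boundedness of gradient descent-ascent analyzed as pursuit of a moving target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seung proved that gradient descent-ascent has bounded trajectories if the payoff function is globally less convex in the ascent variables than in the descent variables, and a suitable value function is radially unbounded. His proof uses three lemmas to show that an energy grows in all directions. Here a shorter proof is given, in which such growth plays no part. The descent variables pursue the vertex of a paraboloid that lies beneath the payoff function, and the energy keeps this vertex from sinking. The resulting inequality bounds both the ascent variables and the vertex, and the pursuer of a bounded target is bounded. The argument also covers the borderline case of equal convexities, in which the energy need not be radially unbounded, and beyond which the theorem is false.
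\end{abstract}

Consider the dynamical system
\begin{equation}\label{eq:GDA}
\dot{\x}=-S_{\x}(\x,\y),\qquad \dot{\y}=S_{\y}(\x,\y),
\end{equation}
known as {\em gradient descent-ascent}. The {\em payoff function} $S$ is twice differentiable on $R^m\times R^n$, and subscripts denote partial gradients and blocks of the Hessian. A {\em trajectory} is a solution $\z(t)=(\x(t),\y(t))$ on a maximal interval $0\leq t<t_*$. If it is bounded, then $t_*=\infty$.

Seung \cite{seung2019} proved two theorems about this system. The first gives conditions under which bounded trajectories converge. The second, his main theorem, gives conditions under which all trajectories are bounded. Both rely on the kinetic energy and the total energy,
\begin{equation}\label{eq:Energy}
T=\tfrac12|\dot{\x}|^2+\tfrac12|\dot{\y}|^2,\qquad L=T-rS .
\end{equation}
A one-line calculation shows that $L$ cannot increase if the constant $r$ is well chosen. The work in the main theorem goes into showing that $L$ is {\em radially unbounded}, meaning that it tends to $+\infty$ with the norm of its argument.

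This note shows how to skip that work. The new proof is in Section \ref{sec:Proof}, and can be read with only the definitions of Section \ref{sec:Eigen} and the statement in Section \ref{sec:Bounded}.

\section{Earlier work}

\subsection{Circuits and neural networks}
Brayton and Moser \cite{brayton1964} wrote the equations of nonlinear circuits in a form like \eqref{eq:GDA}, and built Lyapunov functions from a mixed potential and a quadratic form in its gradient. In the theory of neural networks, energies of the type \eqref{eq:Energy} were used by Platt and Barr \cite{platt1987} with $r=0$, and by Seung, Richardson, Lagarias, and Hopfield \cite{seung1998}. The energy calculation used below is that of \cite{seung2019}.

\subsection{Minimax optimization}
Strictly convex-concave payoffs were treated by Kose \cite{kose1956} and Uzawa \cite{uzawa1958}, whose Lyapunov function is the distance to the saddle point. Recently Ma, Xiao, and Zhang \cite[Lemma 2.10]{ma2026} showed that $S+\beta|S_{\y}|^2/2$ is radially unbounded when $S$ is smooth and $\mu$-strongly concave in $\y$, $\beta>1/\mu$, and $\max_{\y}S$ is radially unbounded. Combined with the energy calculation, this gives another proof of boundedness. It rests on the same two gradient estimates as Seung's proof, together with continuity of the maximizer.

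\subsection{Convex minimization}
The point $\x-S_{\x}/r$ used below is the ``long step'' of Bubeck, Lee, and Singh \cite{bubeck2015}. The paraboloid centered there is the usual lower bound for a strongly convex function, in the form used by Drusvyatskiy, Fazel, and Roy \cite[Eq.\ (2)]{dfr2018}. The contribution of this note is to follow that paraboloid along a trajectory of \eqref{eq:GDA}, and to bound its vertex instead of the level sets of $L$.

\section{Informal summary of the argument}
Suppose that $S$ has curvature at least $r>0$ in the descent variables, and at most $r$ in the ascent variables. At any instant, a paraboloid of curvature $r$ fits beneath the graph of $S(\cdot,\y)$ and touches it at $\x$. If the vertex of the paraboloid lies over the point $\p$, the descent equation reads
\[
\dot{\x}=r(\p-\x).
\]
In other words, $\x$ always heads straight for the {\em target} $\p$.

The height of the vertex is at least $-L/r$, so it stays above a floor fixed by the initial condition. The graph of $S(\cdot,\y)$ is then above the floor too, which confines $\y$. The paraboloid must fit between the floor and the graph, which confines $\p$. Finally, $\x$ cannot escape while chasing a confined target.

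\section{Extremal eigenvalues}\label{sec:Eigen}
As in \cite{seung2019}, the two curvatures are measured by
\[
\linf=\inf_{\x,\y}\lambda_{min}(S_{\x\x}(\x,\y)),\qquad
\lsup=\sup_{\x,\y}\lambda_{max}(S_{\y\y}(\x,\y)),
\]
where $\lambda_{min}$ and $\lambda_{max}$ are the least and greatest eigenvalues.\footnote{These definitions presuppose $m,n\geq1$. If $m=0$ or $n=0$, then $S$ coincides with $V$ or $U$ below and is monotone along trajectories, so that boundedness is immediate.} The {\em value functions} are
\[
V(\y)=\inf_{\x}S(\x,\y),\qquad U(\x)=\sup_{\y}S(\x,\y).
\]
The infimum is attained if $\linf>0$, and the supremum if $\lsup<0$, though this will not be needed.

\section{Convergence of bounded trajectories}
Boundedness matters because of Seung's first theorem. A standard proof is included for completeness, and the proof of the main theorem does not depend on it.

\begin{theorem}\label{thm:Convergence}
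If $\lsup<\linf$ and the steady states of \eqref{eq:GDA} are isolated, then every bounded trajectory tends to a steady state.
\end{theorem}

\begin{proof}
Let $r$ be the midpoint of the two extremal eigenvalues, and $2\epsilon$ the gap between them. Differentiating \eqref{eq:Energy} along a trajectory gives
\begin{equation}\label{eq:Dissipation}
\dot L=-\dot{\x}^T(S_{\x\x}-rI)\dot{\x}+\dot{\y}^T(S_{\y\y}-rI)\dot{\y},
\end{equation}
so $\dot L\leq-\epsilon|\dot{\z}|^2$. On a bounded trajectory $L$ is bounded, and hence $\int_0^\infty|\dot{\z}|^2dt<\infty$. The vector field is bounded and uniformly continuous on bounded sets, so $\dot{\z}$ is uniformly continuous in time. Therefore $\dot{\z}\to0$. The limit set of the trajectory is nonempty, connected, and made up of steady states, so it is a single point.
\end{proof}

\section{Boundedness of trajectories}\label{sec:Bounded}
The following is Theorem 2 of \cite{seung2019}, except that the inequality between the extremal eigenvalues is no longer required to be strict.

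\begin{theorem}\label{thm:Main}
Let $\lsup\leq\linf$, and assume one of the following:
\begin{enumerate}
\item $\linf>0$ and $-V$ is radially unbounded;
\item $\lsup<0$ and $U$ is radially unbounded.
\end{enumerate}
Then every trajectory of \eqref{eq:GDA} is bounded.
\end{theorem}

When the extremal eigenvalues have opposite signs, nothing need be assumed about the value functions.

\begin{corollary}\label{cor:ConvexConcave}
If $\lsup<0<\linf$, then every trajectory of \eqref{eq:GDA} is bounded.
\end{corollary}

\section{Two examples}
The first example shows that the comparison of eigenvalues cannot be relaxed further. Let $S=\alpha x^2/2+\kappa xy+\beta y^2/2$, with $\alpha>0$ and $\kappa^2>\alpha\beta$. Then $-V=(\kappa^2-\alpha\beta)y^2/(2\alpha)$ is radially unbounded. The dynamics is linear, with trace $\beta-\alpha$ and determinant $\kappa^2-\alpha\beta>0$. Nonzero trajectories therefore converge if $\beta<\alpha$, are periodic if $\beta=\alpha$, and are unbounded if $\beta>\alpha$. Theorem \ref{thm:Main} covers exactly the first two cases.

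The second example shows that radial unboundedness of the energy can fail under the hypotheses of Theorem \ref{thm:Main}. Let $S=x^2/2+y^2/2-y^4/4$. Both extremal eigenvalues equal $1$, and $-V=y^4/4-y^2/2$ is radially unbounded. Eq.\ \eqref{eq:Dissipation}, which holds for any $r$, becomes
\[
\dot L=(r-1)\dot x^2+(1-r-3y^2)\dot y^2 .
\]
Inspecting the two axes near the origin shows that $\dot L\leq0$ everywhere only if $r=1$. But for $r=1$ the energy does not depend on $x$ at all.

\section{Proving boundedness of trajectories}\label{sec:Proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Replacing $S$ by $-S$ and exchanging the roles of $\x$ and $\y$ preserves the dynamics and turns the second case into the first. So consider the first case, and set $r=\linf>0$.

Differentiate \eqref{eq:GDA} in time. The mixed derivatives cancel from $\dot T=\dot{\x}^T\ddot{\x}+\dot{\y}^T\ddot{\y}$ by symmetry of the Hessian, leaving
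\[
\dot T=-\dot{\x}^TS_{\x\x}\dot{\x}+\dot{\y}^TS_{\y\y}\dot{\y}
\;\leq\; -r|\dot{\x}|^2+r|\dot{\y}|^2=r\dot S .
\]
Thus $S-T/r$ never falls below its initial value $c$.

Define $\p=\x+\dot{\x}/r$. At any fixed time, the function $\vec{u}\mapsto S(\vec{u},\y)-\frac r2|\vec{u}-\p|^2$ is convex, and its gradient at $\vec{u}=\x$ is $S_{\x}+\dot{\x}=\vec{0}$. So it is minimal at $\x$, where its value is $S-|\dot{\x}|^2/(2r)\geq S-T/r\geq c$. That is,
\begin{equation}\label{eq:Key}
S(\vec{u},\y(t))\;\geq\; c+\frac r2\,|\vec{u}-\p(t)|^2
\qquad\text{for all $\vec{u}$ and $t$.}
\end{equation}

In particular $V(\y(t))\geq c$, so $\y(t)$ is bounded. Then $S(\vec{0},\y(t))$ is bounded by continuity, and \eqref{eq:Key} with $\vec{u}=\vec{0}$ gives $|\p(t)|\leq M$ for some constant $M$. Finally, $\dot{\x}=r(\p-\x)$, so $\frac{d}{dt}|\x|^2\leq 2r|\x|(M-|\x|)$, which is negative whenever $|\x|>M$. Hence $|\x(t)|\leq\max\{|\x(0)|,M\}$.
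\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ConvexConcave}]
By Taylor's theorem,
\[
V(\y)\leq S(\vec{0},\y)\leq S(\vec{0},\vec{0})+S_{\y}(\vec{0},\vec{0})^T\y+\tfrac12\lsup|\y|^2 .
\]
The right side tends to $-\infty$ as $|\y|\to\infty$, so the first case of Theorem \ref{thm:Main} applies.
\end{proof}

\section{Discussion}
The proof in \cite{seung2019} bounds the position $\x$ by way of the speed $|S_{\x}|$. It needs a quadratic lower bound for $S$, an estimate of $S-V$ in terms of the gradient, and an estimate for the growth of the gradient. It also needs an auxiliary parameter that holds $r$ strictly below $\linf$, so that some kinetic energy is left over to control the speed. The argument in \cite{ma2026} needs the same margin.

Here the speed is never bounded, and only the combination $\x+\dot{\x}/r$ is. The one fact used about convex functions is that a critical point is a minimum. The estimate involving $V$ amounts to dropping the square in \eqref{eq:Key}, while the growth estimate and the auxiliary parameter disappear. Since no margin is required, the case of equal extremal eigenvalues costs nothing extra. The proof of Corollary \ref{cor:ConvexConcave} is also shorter than the original, which computes the Hessian of a value function.

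Strict inequality is thus needed for convergence but not for boundedness. The periodic orbits of the first example lie exactly between the two theorems.

\end{document}
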